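# Two-Loop Stochastic Mirror Langevin Algorithms under Polynomial Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic first-order Mirror Langevin Algorithm (sFO-MLA) when the underlying diffusion mixes only at a polynomial rate $t^{-q}$. Tong, Chakraborty and Pasupathy showed that, under exponential mixing, a warm-started two-loop implementation removes a logarithmic factor from the fixed-step error bound. Their extension to polynomial mixing rests on a condition that, as we observe, forces exponential mixing. We ask what warm starts are worth when mixing really is polynomial, and show that they are worth a power of the number of iterations $T$. Under drift and smoothness conditions, one choice of epoch lengths, which does not involve $q$, gives total variation error $O(T^{-q}+T^{-1})$. On a Student target with mixing exponent $q$, no schedule of bounded step sizes has a better exponent. On that target, fixed-step and horizon-free schedules cannot beat $T^{-q/(q+1)}$, and the original epoch lengths cannot beat $(\log T)^{-q}$. We verify the conditions for power barriers on the ball, the regularized log barrier on the half-line, and heavy-tailed targets on $\mathbb R^d$.

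## 1 Introduction

Our problem is to draw a sample from

$$\pi(x)\propto e^{-f(x)}\mathbf 1_{\mathcal X}(x),\qquad \mathcal X\subseteq\mathbb R^d\text{ convex},$$

using only unbiased estimates of $\nabla f$. The Mirror Langevin Algorithm (Zhang et al., 2020; R. Li et al., 2022) moves the problem to $\mathbb R^d$ through a mirror map and takes Euler–Maruyama steps there. Large steps mix quickly but leave a bias, and the noisy oracle obstructs a Metropolis correction.

Building on the double-loop scheme of Rolland et al. (2020), Tong, Chakraborty and Pasupathy (2026), henceforth TCP, run the algorithm in warm-started epochs. Epoch $k$ has step size $\eta_k=\eta_0\beta^k$ and length $\ell_k=\lceil c_0/\eta_k\rceil$. Under strong monotonicity this improves their Wasserstein bound from $\widetilde O(T^{-1/2})$ to $O(T^{-1/2})$. They obtain the same rate under a condition called polynomial fixed-step mixing.

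That condition, however, implies exponential mixing (Lemma 2.1), so the polynomial regime remains open. This regime arises when the target has heavy tails. It also arises for the uniform law on a ball, if the barrier grows like an inverse power of the distance to the boundary. We therefore ask: *when mixing is polynomial, how much can the two-loop construction gain over a fixed step size, and how long should its epochs be?*

Polynomial rates for diffusions are well understood (Fort and Roberts, 2005; Douc et al., 2009; Brešar and Mijatović, 2026). For the Euclidean algorithm with a fixed step, Brešar et al. (2025) identify the exponent of convergence to the chain's own biased invariant law. The closest guarantee that we know for convergence to the target is due to Mousavi-Hosseini et al. (2023). For a Student target with $\nu$ degrees of freedom and exact gradients, their Rényi bound gives total variation error $\epsilon$ in $\widetilde O(\epsilon^{-2-8/\nu})$ iterations. We obtain $\epsilon^{-\max\{1,2/\nu\}-o(1)}$ with noisy gradients, although our constants, unlike theirs, are not explicit in $d$.

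Other related results concern faster mixing. They include the decreasing-step analysis of Pagès and Panloup (2023), the first-order bias bound of Paulin and Whalley (2026), and the rejection-based stochastic-gradient samplers of Chen et al. (2026). One can also change the dynamics to restore fast mixing when the tails are known (Johnson and Geyer, 2012). Here the dynamics are given, and we choose only the schedule.

We borrow three ideas. Our error decomposition follows Talay and Tubaro (1990), as used by Pagès and Panloup (2023). Horizon-dependent step decay is familiar in least-squares optimization (Ge et al., 2019), where B. Li et al. (2026) optimize learning rates against a power-law forgetting kernel. Refining a time grid near its endpoint to handle irregular test functions appears, for example, in Geiss (2002).

### 1.1 Summary of insight and contribution

1. (Epoch lengths for polynomial mixing.) We keep the geometric step sizes of TCP and change only the epoch lengths. The error becomes $O(T^{-q}+T^{-1})$ in total variation and in weighted norms (Theorem 4.1).

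2. (Finite-time theory for arbitrary schedules.) The initial error decays like $t^{-q}$, but the error committed by each step decays like $t^{-q-1}$ (Theorem 3.4). This extra power is what makes long epochs at large step sizes affordable.

3. (Matching lower bounds.) For a Student target with Gaussian oracle noise, Theorems 4.1 and 4.2 give the following comparison.

| Schedule | Total variation error after $T$ iterations |
|---|---|
| Two-loop, $\ell_k=\lceil c_0/\eta_k\rceil$ | $\Omega((\log T)^{-\nu/2})$ |
| Best fixed step size | $\Omega(T^{-\nu/(\nu+2)})$ |
| Any horizon-free schedule | $\Omega(T^{-\nu/(\nu+2)})$ infinitely often |
| Any schedule | $\Omega(T^{-\min\{\nu/2,1\}})$ |
| Two-loop, new epoch lengths | $O(T^{-1})$ if $\nu>2$; $T^{-\nu/2+o(1)}$ if $\nu\le2$ |

To reach accuracy $\epsilon$, a fixed step size must thus pay the product of the mixing cost $\epsilon^{-2/\nu}$ and the debiasing cost $\epsilon^{-1}$. The two-loop algorithm pays essentially their sum.

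## 2 Preliminaries

Let $f$ and the mirror map $\varphi$ be $C^\infty$ on $\operatorname{int}\mathcal X$, with $\nabla^2\varphi\succ0$. Suppose $\nabla\varphi$ is a bijection onto $\mathbb R^d$, with inverse $x(y)$. Set

$$g(y)=\nabla f(x(y)),\quad a(y)=\nabla^2\varphi(x(y)),\quad A=a^{1/2},\quad \pi^*=(\nabla\varphi)_\#\pi .$$

The Mirror Langevin diffusion $dY_t=-g(Y_t)dt+\sqrt2A(Y_t)dW_t$ has semigroup $S_t$ and generator

$$Lu=a:\nabla^2u-g\cdot\nabla u=e^{f}\operatorname{div}_x\!\big(e^{-f}(\nabla^2\varphi)^{-1}\nabla_xu\big). \tag{1}$$

If it does not explode, it is reversible with respect to $\pi^*$. The kernel $P_\eta$ of sFO-MLA sends $y$ to

$$Y'=y-\eta\{g(y)+\xi\}+\sqrt{2\eta}\,A(y)N. \tag{sFO-MLA}$$

Here $N\sim N(0,I_d)$, and the oracle error $\xi=\xi(y,\zeta)$ is centered and independent of $N$. Its law may depend on $y$ in any measurable way.

A *schedule* is a deterministic sequence of step sizes $h_1,\dots,h_T>0$. We write

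$$\mu_i=\mu_0P_{h_1}\cdots P_{h_i},\qquad \tau=h_1+\dots+h_T,\qquad s_i=h_i+\dots+h_T .$$

Thus $\tau$ is the total diffusion time, and $s_i$ is the time remaining when step $i$ begins.

For $U\ge1$, let $\|\mu\|_U=\int U\,d|\mu|$. The case $U=1$ is $\|\mu\|_{\rm TV}$, which is the same in the primal and dual spaces. If $U(y)\ge|y|^2$, then $W_2^2(\mu,\pi^*)\le2\|\mu-\pi^*\|_U$ (Villani, 2009, Theorem 6.15). Constants $c,C>0$ may depend on the problem, but not on $T$ or the step sizes.

The usual submultiplicativity argument shows why a new mixing hypothesis is needed.

**Lemma 2.1 (Self-improvement).** *Suppose, as in Assumption 4.2 of TCP, that for all $\eta\le\bar\eta$, $\mu\in\mathcal P_2$ and $t\ge0$,*

$$W_2(\mu P_\eta^t,\pi_\eta^*)\le C_{\rm mix}(1+\eta t)^{-q}W_2(\mu,\pi^*_\eta).$$

*Then $W_2(\mu P_\eta^t,\pi_\eta^*)\le2C_{\rm mix}e^{-\gamma\eta t}W_2(\mu,\pi_\eta^*)$, where $\gamma=\log2/\{(2C_{\rm mix})^{1/q}+\bar\eta\}$.*

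Indeed, each block of $\lceil(2C_{\rm mix})^{1/q}/\eta\rceil$ steps halves the distance, and an incomplete block multiplies it by at most $C_{\rm mix}$.

## 3 sFO-MLA with Arbitrary Schedules: Finite Time Guarantees

Our conditions involve constants $r\in(0,1]$ and $\Lambda>1$, and smooth functions $R,U:\mathbb R^d\to[1,\infty)$, where $U$ has compact sublevel sets. The function $R$ is the length scale, measured in the local mirror norm, on which the coefficients vary. Put

$$V_\lambda=UR^{2\lambda},\qquad \Phi_y(z)=y+R(y)A(y)z,\qquad B_r=\{z:|z|\le r\},$$

and define the rescaled coefficients

$$a_y=A(y)^{-1}(a\circ\Phi_y)A(y)^{-1},\qquad g_y=R(y)A(y)^{-1}(g\circ\Phi_y).$$

**Assumption 3.1 (Smoothness at scale $R$).** The functions $a_y$, $a_y^{-1}$, $g_y$, $\log\{U\circ\Phi_y/U(y)\}$ and $\log\{R\circ\Phi_y/R(y)\}$ are bounded in $C^3(B_{4r})$, uniformly in $y$.

**Assumption 3.2 (Polynomial drift).** For $\lambda\in\{0,\Lambda\}$, we have $LV_\lambda\le-cV_\lambda/R^2$ outside a compact set.

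**Assumption 3.3 (Oracle noise and long jumps).** We have $\sup_y\mathbb E|A(y)^{-1}\xi|^2<\infty$. Moreover, for $\lambda\in\{0,\Lambda\}$, all $y$ and all $\eta\le1$,

$$\mathbb E\big[V_\lambda(Y');\,Y'\notin\Phi_y(B_r)\big]\le C\eta^2V_\lambda(y)/R(y)^2 .$$

Assumption 3.1 is a higher-order form of self-concordance, imposed on Dikin ellipsoids enlarged by the factor $R$. Assumption 3.2 rules out explosion and yields the standard Foster–Lyapunov condition for mixing at rate $t^{-q}$, for each $q<\Lambda-1$. In our examples, Assumption 3.3 follows from a moment bound on the oracle.

**Theorem 3.4 (Arbitrary schedules).** *Suppose Assumptions 3.1–3.3 hold, and let $0<q<\Lambda-1$. There exist $\bar\eta\in(0,1]$ and $C<\infty$ such that, for every initial law $\mu_0$ and every schedule with $h_i\le\bar\eta$,*

$$\|\mu_T-\pi^*\|_U\le C\mu_0(V_q)\Big[(1+\tau)^{-q}+\sum_{i=1}^Th_i^2\,\kappa(s_i)\Big],\qquad
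\kappa(s)=\begin{cases}s^{-3/2},&s\le1,\\ s^{-q-1},&s>1.\end{cases}\tag{2}$$

The first term is the transient error. The sum collects the discretization and oracle errors, discounted by the time left to forget them. By Cauchy–Schwarz, the sum is at least $T^{-1}(\sum_ih_i\sqrt{\kappa(s_i)})^2$, which involves a Riemann sum for $\int_0^\tau\sqrt\kappa$. This integral stays bounded when $q>1$ and grows like $\tau^{(1-q)/2}$ when $q<1$. With $\tau\asymp T$, these two cases suggest the rates $T^{-1}$ and $T^{-q}$, which Section 4 attains.

A polynomial transient is unavoidable, by the tail-comparison argument of Hairer (2009).

**Lemma 3.5 (Transient lower bound).** *In the setting of Theorem 3.4, suppose $\mu_0(V_\Lambda)<\infty$ and $\pi^*(R>M)\ge cM^{-2q_*}$ for $M\ge1$, where $0<q_*<\Lambda$. Then*

$$\|\mu_T-\pi^*\|_{\rm TV}\ge c(\mu_0)(1+\tau)^{-q_*/(\Lambda-q_*)}.$$

The epoch lengths $\lceil c_0/\eta_k\rceil$ give $\tau=O(\log T)$. Whenever Lemma 3.5 applies, their error therefore decays no faster than a negative power of $\log T$.

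## 4 Two-loop sFO-MLA

The two-loop algorithm runs $\ell_k$ steps of size $\eta_k$ in epoch $k$, starting from the last state of the previous epoch. Fix $\beta\in(0,1)$, a budget parameter $n\ge2$, and $\eta_0\ge1/n$. We propose

$$\eta_k=\eta_0\beta^k,\qquad
\ell_k=\left\lceil\frac{n}{(1+k)^2}+\frac{n}{(1+|\log(n\eta_k)|)^2}\right\rceil,\qquad 0\le k\le K, \tag{3}$$

where $K$ is the first index with $\eta_K\le n^{-2}$. The first term spends a constant share of the budget at the largest step sizes, to mix. The second spends a constant share at step sizes near $1/n$, to debias.

**Theorem 4.1 (Two-loop sFO-MLA under polynomial mixing).** *In the setting of Theorem 3.4, let $q\ne1$ and $\eta_0\le\bar\eta$. Schedule (3) uses $T\asymp n$ iterations, and*

$$\|\mu_T-\pi^*\|_U\le C_\beta\,\mu_0(V_q)\left[(\eta_0T)^{-q}+T^{-1}\right]. \tag{4}$$

The first term in (4) is the transient bound one would have if every step had the largest size $\eta_0$. Excluding $q=1$ costs nothing for a deterministic start, because $q$ ranges over an open interval. The schedule does not involve $q$, and the choice $\eta_0=1/\log n$ also removes the need to know $\bar\eta$ for large $n$. Finally, if $q>1$ and $U(y)\ge|y|^2$, then (4) gives the rate $W_2=O(T^{-1/2})$ of TCP without exponential mixing.

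**Remark 1 (Unknown contraction rate).** Under strong monotonicity, TCP start from the recursion $D_{k+1}\le e^{-\gamma\eta_k\ell_k}D_k+B_0\sqrt{\eta_k}$ for the Wasserstein error. Their rate $T^{-1/2}$ requires $c_0>|\log\beta|/(2\gamma)$, where $\gamma$ is usually unknown. With schedule (3) and a fixed $\eta_0$, the same recursion gives $D_{K+1}=O(T^{-1/2})$ for every $\gamma>0$.

For the lower bounds, fix $\nu>0$ and take

$$\mathcal X=\mathbb R,\quad\varphi(x)=x^2/2,\quad\pi(x)\propto(1+x^2)^{-(\nu+1)/2},\quad\xi\sim N(0,\sigma^2),\quad\sigma^2=\nu+25. \tag{5}$$

Let $\mu_0$ be $\pi$ conditioned on $\{|x|\ge1\}$. By Section 5.3, Theorem 4.1 applies with any $q\ne1$ in $(0,\nu/2)$, and $\mu_0(V_q)<\infty$.

**Theorem 4.2 (Lower bounds for all schedules).** *For problem (5), every schedule with $h_i\le\sigma^{-2}$ satisfies*

$$E_T:=\|\mu_T-\pi\|_{\rm TV}\ge c\Big[(1+\tau)^{-\nu/2}+\sum_{i:\,s_i\le1}h_i^2\Big], \tag{6}$$

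*where $c$ depends only on $\nu$. Consequently, among such schedules:*

1. *Every schedule has $E_T\ge cT^{-\min\{\nu/2,1\}}$.*
2. *Every fixed step size, even one tuned to $T$, has $E_T\ge cT^{-\nu/(\nu+2)}$.*
3. *Every infinite sequence $(h_i)$ has $\limsup_TT^{\nu/(\nu+2)}E_T\ge c$.*
4. *The geometric schedule with $\ell_k=\lceil c_0/\eta_k\rceil$ has $E_T=\Omega((\log T)^{-\nu/2})$.*

Hence (3) is optimal up to a constant factor when $\nu>2$. When $\nu\le2$, it attains the optimal exponent with $\eta_0=1/\log n$, and we leave a factor $T^{o(1)}$ undetermined. For the Cauchy law, the exponent is $1/2$, against at most $1/3$ for a fixed step.

Part 3 shows that no single sequence enjoys this gain at every iteration. If the horizon is unknown, one can run (3) with $n=2^j$ for successive $j$ and report the last completed output. All these lower bounds concern the sFO-MLA recursion, rather than arbitrary oracle algorithms.

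## 5 Examples

In each example, suppose $\sup_y\mathbb E|A(y)^{-1}\xi|^m<\infty$ for the stated $m$. Then Assumptions 3.1–3.3 hold with $\Lambda$ arbitrarily close to $q_*+1$, and the tail condition of Lemma 3.5 holds with exponent $q_*$. From any starting point, schedule (3) with $\eta_0=1/\log n$ therefore has total variation error

$$O(T^{-1})\ \text{ if }q_*>1,\qquad T^{-q_*+o(1)}\ \text{ if }q_*\le1 .$$

By Lemma 3.5, the epoch lengths $\lceil c_0/\eta_k\rceil$ give at best a polylogarithmic rate in all three examples.

### 5.1 Power barriers on the ball

On the unit ball of $\mathbb R^d$, let $\delta(x)=1-|x|^2$. Take $\varphi=\delta^{-p}/(2p)$ and $\pi\propto\delta^{\alpha-1}e^{-f_0}$, where $p,\alpha>0$ and $f_0$ is smooth on the closed ball. Then

$$q_*=\alpha/p,\qquad m=\max\{2,(\alpha+p)/(p+1)\}.$$

Since $A\succeq I$, bounded oracle variance suffices for every smooth positive density on the closed ball. No log-concavity is needed.

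### 5.2 The regularized log barrier on the half-line

Take $\varphi(x)=-\log x+x^2/2$, the barrier that TCP use for sign constraints. Let $\pi\propto x^{\alpha-1}(1+x)^{-\alpha-\nu}$ be a beta-prime law with $\nu>0$ and $\alpha\ge\nu+2$. Then $q_*=\nu/2$ and $m=\nu+6$.

### 5.3 Heavy-tailed targets on $\mathbb R^d$

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Take $\varphi=|x|^2/2$ and $f=(d+\nu)\log\langle x\rangle+f_0$. Suppose $f_0$ is bounded, $x\cdot\nabla f_0(x)\to0$ at infinity, and $|\nabla^jf_0|\le C\langle x\rangle^{-j}$ for $1\le j\le4$. Then $q_*=\nu/2$ and $m=\nu+2$. If $\nu>4$, one may take $U=\langle y\rangle^2$ and $q>1$, which gives $W_2=O(T^{-1/2})$.

We have not verified the assumptions for polyhedra of dimension two or more, whose boundary layers appear to require a finer estimate.

## 6 Supplementary material

Section S.1 contains the proofs, and Section S.2 verifies the examples.

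# SUPPLEMENTARY MATERIAL

## S.1 Proofs

### S.1.1 Proof of Theorem 3.4

For a state $y$ and a step size $\eta\le1$, put $\theta=\eta/R(y)^2$. In the coordinate $z$ given by $\Phi_y$, the operator $R(y)^2L$ becomes

$$L_y=a_y:\nabla^2-g_y\cdot\nabla,\qquad a_y(0)=I.$$

One step of the algorithm lands at $Y'=\Phi_y(Z)$, where

$$Z=Z_\theta+\Xi,\qquad Z_t=-tg_y(0)+\sqrt{2t}\,N,\qquad\Xi=-\sqrt{\theta\eta}\,A(y)^{-1}\xi .$$

The variable $\Xi$ is centered and independent of $N$, with $\mathbb E|\Xi|^2\le C\theta\eta$. Also $\mathbb E|Z_t|^j\le C_jt^{j/2}$ for $t\le1$. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $B_r$ and is supported in $B_{2r}$.

**Step 1: drift inequalities.** Let $\lambda\in\{0,\Lambda\}$. The function $w=\chi\cdot(V_\lambda\circ\Phi_y)/V_\lambda(y)$ is bounded in $C^3(\mathbb R^d)$, uniformly in $y$. Taylor's formula gives

$$\mathbb Ew(Z)=\mathbb Ew(Z_\theta)+O(\theta\eta)=1+\theta L_yw(0)+O(\theta\sqrt\eta).$$

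Assumption 3.3 controls the part removed by the cutoff, so

$$P_\eta V_\lambda\le V_\lambda+\eta LV_\lambda+C\eta^{3/2}V_{\lambda-1}.$$

By Assumption 3.2, there is a continuous, compactly supported $b\ge0$ with $(L-b)V_\lambda\le-cV_{\lambda-1}$. Define the killed kernel $\widetilde P_\eta=(1+\eta b)^{-1}P_\eta$. After decreasing $c$, for all $\eta$ below some $\bar\eta\le1$ we have

$$(L-b)V_\lambda\le-cV_{\lambda-1},\qquad\widetilde P_\eta V_\lambda\le V_\lambda-c\eta V_{\lambda-1}. \tag{S.1}$$

Both $LV_\lambda/V_\lambda=L\log V_\lambda+|A\nabla\log V_\lambda|^2$ and $V_\lambda(y')/V_\lambda(y)$ are convex in $\lambda$. Therefore (S.1) and Assumption 3.3 extend to all $\lambda\in[0,\Lambda]$.

**Step 2: moments.** Let $\widetilde S_t$ be the semigroup of the diffusion killed at rate $b$. For $\lambda\ge0$ and $p>0$ with $\lambda+p\le\Lambda$, we claim that

$$\widetilde P_{h_1}\cdots\widetilde P_{h_i}V_\lambda\le C(1+h_1+\dots+h_i)^{-p}V_{\lambda+p},\qquad\widetilde S_tV_\lambda\le C(1+t)^{-p}V_{\lambda+p}. \tag{S.2}$$

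Consider the measures $m_i=\delta_y\widetilde P_{h_1}\cdots\widetilde P_{h_i}/V_{\lambda+p}(y)$, and put $e_i=m_i(V_\lambda)$. By (S.1), $m_i(V_{\lambda+p})\le1$. Since $V_\lambda^{1+p}=V_{\lambda-1}^pV_{\lambda+p}$, Hölder's inequality gives $m_i(V_{\lambda-1})\ge e_i^{1+1/p}$. Hence

$$e_{i+1}\le e_i-ch_{i+1}e_i^{1+1/p},\qquad\text{so}\qquad e_{i+1}^{-1/p}\ge e_i^{-1/p}+ch_{i+1}/p .$$

As $e_0\le1$, the first bound follows.

In continuous time, Itô's formula and Fatou's lemma give $e(t)\le e(s)-c\int_s^te^{1+1/p}$ for $s\le t$ in the same way. Thus $e^{-1/p}$ is nondecreasing with derivative at least $c/p$ almost everywhere. This proves the second bound.

Since $P_h-\widetilde P_h=hb\widetilde P_h$, we have

$$\mu_i=\mu_0\widetilde P_{h_1}\cdots\widetilde P_{h_i}+\sum_{j\le i}h_j\,(b\mu_{j-1})\widetilde P_{h_j}\cdots\widetilde P_{h_i}.$$

The function $bV_\Lambda$ is bounded and $\Lambda-q>1$. Therefore (S.1) and (S.2) yield

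$$\mu_i(V_q)\le\mu_0(V_q)+C\sum_{j\le i}h_j(1+h_j+\dots+h_i)^{q-\Lambda}\le\mu_0(V_q)+C. \tag{S.3}$$

Likewise, the identity

$$S_t=\widetilde S_t+\int_0^tS_s\,b\,\widetilde S_{t-s}\,ds \tag{S.4}$$

gives $S_tV_\lambda\le V_\lambda+C$ for $\lambda\in\{0,q\}$ and all $t$.

**Step 3: forgetting.** We use the following case of Douc et al. (2009, Theorems 3.10 and 3.11). Let a nonexplosive diffusion have an irreducible skeleton chain. Suppose a smooth $V\ge1$ satisfies $LV\le-cV^{q/(q+1)}+C\mathbf 1_{\mathsf K}$, where $\mathsf K$ is a closed petite set on which $V$ is bounded. Then

$$\int_0^\infty(1+t)^q\,\|\delta_yS_t-\delta_{y'}S_t\|_{\rm TV}\,dt\le C\{V(y)+V(y')\}.$$

Our diffusion is smooth and elliptic, so it has a positive continuous transition density. Its skeletons are therefore irreducible and compact sets are petite. By (S.1), the result applies to $V=V_{q+1}$, because $V_q\ge V^{q/(q+1)}$. The norm in the integral is nonincreasing in $t$, so for $0<\lambda\le q+1$,

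$$\|\delta_yS_t-\delta_0S_t\|_{\rm TV}\le C\min\{1,V_{q+1}(y)(1+t)^{-q-1}\}\le CV_\lambda(y)(1+t)^{-\lambda}.$$

Let $\mu$ be a signed measure of total mass zero. Integrating the last bound against $|\mu|$ bounds $\|\mu S_t\|_{\rm TV}$. Then (S.4) and (S.2) give

$$\begin{aligned}\|\mu S_t\|_U&\le C\|\mu\|_{V_\lambda}\Big[(1+t)^{-\lambda}+\int_0^t(1+s)^{-\lambda}(1+t-s)^{-\Lambda}ds\Big]\\&\le C(1+t)^{-\lambda}\|\mu\|_{V_\lambda},\end{aligned} \tag{S.5}$$

where we used $\Lambda>\max\{1,\lambda\}$.

By dominated convergence, $\delta_0S_t\to\pi^*$ in total variation. Together with $S_tV_q(0)\le C$, this gives $\pi^*(V_q)<\infty$.

**Step 4: the error of one step.** Let $\psi\in C_c^\infty$ with $|\psi|\le U$, and put $u_s=S_s\psi$. This function is continuous for $s\ge0$ and is a smooth solution of $\partial_su=Lu$ for $s>0$. We show that

$$|P_\eta u_s(y)-u_{s+\eta}(y)|\le C\eta^2\kappa(s+\eta)V_q(y),\qquad s\ge0,\ \eta\le1. \tag{S.6}$$

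Write $R=R(y)$ and $t_0=s/R^2$. We first choose constants $\bar u$ and $H$ such that $v(t,z)=u_{R^2t}(\Phi_y(z))-\bar u$ satisfies

$$|v|\le H\ \text{ on }[(t_0-1)_+,t_0+1]\times B_{4r},\qquad\mathbb E\big[|v(t_0,Z)|;\,|Z|>r\big]\le H\theta\eta. \tag{S.7}$$

If $t_0\le2$, take $\bar u=0$ and $H=CU(y)$. Step 2 gives $|u_t|\le CU$, so Assumptions 3.1 and 3.3 imply (S.7).

If $t_0>2$, take $\bar u=\int\rho u_s$, where $\rho\in C_c^\infty$ is a fixed probability density. Apply (S.5) with $\lambda=q+1$ to $\delta_{y'}-\rho$ and to $L^*\rho$, where $L^*$ is the formal adjoint. Both have mass zero, so

$$\Big|u_t(y')-\int\rho u_t\Big|\le CV_{q+1}(y')\,t^{-q-1},\qquad\Big|\frac d{dt}\int\rho u_t\Big|\le Ct^{-q-1}.$$

For $|t-s|\le R^2<s/2$, it follows that

$$|u_t(y')-\bar u|\le C\{V_{q+1}(y')+|t-s|\}s^{-q-1}.$$

Since $R^2\le V_{q+1}(y)$, (S.7) holds with $H=CV_{q+1}(y)s^{-q-1}$.

The function $v$ solves $\partial_tv=L_yv$. We use the interior Schauder estimate (Krylov, 1996, Chapter 8). For a uniformly parabolic equation with coefficients bounded in $C^3$, a solution bounded by $H$ on a backward parabolic cylinder of radius $\varepsilon\le1$ satisfies $|\nabla^jv|\le CH\varepsilon^{-j}$ at the cylinder's top center, for $j\le4$. Taking $\varepsilon=r\sqrt{t\wedge1}$ gives

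$$|\nabla^jv(t,z)|\le CH(t\wedge1)^{-j/2}\quad\text{for }t\in[t_0,t_0+\theta],\ t>0,\ z\in B_{2r},\ j\le4. \tag{S.8}$$

Put $w=\chi v$ and $\omega=(t_0+\theta)\wedge1$. The difference in (S.6) equals

$$\mathbb E[(v-w)(t_0,Z)]+\mathbb E[w(t_0,Z)-w(t_0,Z_\theta)]+\big[\mathbb Ew(t_0,Z_\theta)-w(t_0+\theta,0)\big].$$

The first term is at most $H\theta\eta$ in absolute value, by (S.7).

For the second term, the function $z\mapsto\mathbb Ew(t_0,Z_\theta+z)$ has Hessian bounded by $CH/\omega$. This follows from (S.8) if $t_0\ge\theta$, and from differentiating the Gaussian density otherwise. As $\Xi$ is centered and independent of $Z_\theta$, the second term is $O(H\theta\eta/\omega)$.

For the third term, let $L^0=\Delta-g_y(0)\cdot\nabla$. Differentiating $\mathbb Ew(t_0+\theta-t,Z_t)$ in $t$ shows that this term equals

$$\int_0^\theta\mathbb EG(t_0+\theta-t,Z_t)\,dt,\qquad G=(L^0-\partial_t)w=\Gamma_2:\nabla^2v+\Gamma_1\cdot\nabla v+\Gamma_0v,$$

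where

$$\Gamma_2=\chi(I-a_y),\qquad\Gamma_1=\chi\,(g_y-g_y(0))+2\nabla\chi,\qquad\Gamma_0=L^0\chi .$$

Each $\Gamma_j$ is supported in $B_{2r}$, is bounded in $C^2$, and vanishes at $0$. There are two cases.

- Suppose $t_0\ge\theta$. At $z=0$, we have $G=0$ and $|\nabla G|\le CH\omega^{-1}$. Everywhere, (S.8) gives $|\nabla^2G|\le CH(\omega^{-3/2}+|z|\omega^{-2})$. Since $|\mathbb EZ_t|\le C\theta$ and $\theta\le\omega$, Taylor's formula yields $|\mathbb EG|\le CH\theta\omega^{-3/2}$.

- Suppose $t_0<\theta$. Gaussian integration by parts gives
$$\mathbb E[\Gamma_2:\nabla^2v]=\mathbb E\big[(\Gamma_2N/\sqrt{2t}-\operatorname{div}\Gamma_2)\cdot\nabla v\big].$$
Since $|\Gamma_2(Z_t)|\le C|Z_t|$, we get $|\mathbb EG|\le CH(\theta-t)^{-1/2}$. The integral is then $O(H\sqrt\theta)$, and here $\omega\le2\theta$.

In both cases the third term is $O(H\theta^2\omega^{-3/2})$. Altogether,

$$|P_\eta u_s(y)-u_{s+\eta}(y)|\le CH\big(\theta^2\omega^{-3/2}+\theta\eta\,\omega^{-1}\big).$$

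If $t_0>2$, then $\omega=1$ and $s>2$. The right side is at most $CH\theta\eta\le C\eta^2V_q(y)s^{-q-1}$, as required.

If $t_0\le2$, put $s'=s+\eta\le3R^2$, so that $\omega\ge s'/(3R^2)$. The right side is at most $C\eta^2U(y)\{(s')^{-3/2}+(s')^{-1}\}$. This gives (S.6) directly when $s'\le1$. When $s'>1$, use $(s')^{-1}\le(3R^2)^q(s')^{-q-1}$.

**Step 5: summation.** By telescoping and the invariance of $\pi^*$,

$$\mu_T(\psi)-\pi^*(\psi)=(\mu_0-\pi^*)(u_\tau)+\sum_{i=1}^T\mu_{i-1}\big(P_{h_i}u_{s_i-h_i}-u_{s_i}\big).$$

Bound the first term by (S.5) with $\lambda=q$, and the sum by (S.6) and (S.3). Taking the supremum over $\psi$ proves (2). ∎

### S.1.2 Proof of Lemma 3.5

By (S.1), $P_\eta V_\Lambda\le V_\Lambda+C\eta$, so $\mu_T(V_\Lambda)\le C(1+\tau)$ with $C$ depending on $\mu_0$. Markov's inequality gives

$$\|\mu_T-\pi^*\|_{\rm TV}\ge cM^{-2q_*}-C(1+\tau)M^{-2\Lambda}.$$

Choose $M^{2(\Lambda-q_*)}$ to be a sufficiently large multiple of $1+\tau$. ∎

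### S.1.3 Proof of Theorem 4.1 and Remark 1

Put $x_k=n\eta_k$ and $t_k=\eta_k\ell_k$. The numbers $\log x_k$ form an arithmetic progression, and $K=O(\log n)$. Hence $n\le T\le C_\beta n$. Moreover,

$$\tau\ge\eta_0n,\qquad t_k\ge x_k\max\{(1+k)^{-2},(1+|\log x_k|)^{-2}\}.$$

Let $\bar\kappa(t)=\int_t^\infty\kappa$. Then $\bar\kappa(t)\le Ct^{-1/2}$ for $t\le1$, and $\bar\kappa(t)\le Ct^{-q}$ for $t\ge1/2$.

As $\kappa$ is decreasing, $h_i\kappa(s_i)\le\int_{s_i-h_i}^{s_i}\kappa$. Thus epoch $k<K$ contributes at most $\eta_k\bar\kappa(t_{k+1})$ to the sum in (2). The last epoch contributes at most

$$\eta_K^2\kappa(\eta_K)+\eta_K\bar\kappa(\eta_K)\le C\sqrt{\eta_K}\le C/n .$$

Since $\eta_k=\eta_{k+1}/\beta$, it remains to bound $\sum_{k=1}^K\eta_k\bar\kappa(t_k)$.

- If $x_k\le1$, the $k$-th term is at most $Cn^{-1}x_k^{1/2}(1+|\log x_k|)$. These terms sum to $O(1/n)$.
- If $x_k>1$ and $q>1$, note that $x_k/(1+\log x_k)^2\ge e/4$. The term is at most $Cn^{-1}x_k^{1-q}(1+\log x_k)^{2q}$, and these terms also sum to $O(1/n)$.
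- If $x_k>1$ and $q<1$, then $\bar\kappa(t_k)\le C\max\{t_k^{-q},t_k^{-1}\}\le C(1+k)^2x_k^{-q}$. These terms sum to at most $Cn^{-q}\sum_k\eta_k^{1-q}(1+k)^2=O(n^{-q})$.

Since $\eta_0\le1$, this proves (4).

For Remark 1, iterating the recursion gives

$$D_{K+1}\le e^{-\gamma\eta_0n}D_0+\frac{B_0}{\sqrt{\beta n}}\sum_{k=1}^K\sqrt{x_k}\exp\Big(-\frac{\gamma x_k}{(1+|\log x_k|)^2}\Big)+\frac{B_0}n .$$

Because $(x_k)$ is geometric, the sum is bounded by a constant depending only on $\gamma$ and $\beta$. ∎

### S.1.4 Proof of Theorem 4.2

Here $g(y)=(\nu+1)y/(1+y^2)$, so that

$$\pi'=-g\pi,\qquad|g'|\le\nu+1,\qquad|g''|\le6|g|.$$

A step of size $t\le\sigma^{-2}$ sends $y$ to $y-tg(y)+\sqrt{2t+\sigma^2t^2}\,N$, with noise variance at most $3t$. We bound $E_T$ below by each term of (6) separately.

**The bias term.** We show that the errors of different steps all have the same sign, so they cannot cancel. Let $\mathcal C$ be the class of smooth even functions that are nonincreasing on $[0,\infty)$ and bounded together with their derivatives. Convolution with a centered Gaussian preserves $\mathcal C$, and $y\mapsto y-tg(y)$ is odd and increasing. Hence $P_t\mathcal C\subseteq\mathcal C$.

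Let $u\in\mathcal C$ and $Y\sim\pi$, and let $Y_t$ be the result of one step of size $t$ from $Y$. Integration by parts in $Y$ gives

$$\mathbb E[g(Y)u'(Y_t)]=\mathbb E[(1-tg'(Y))u''(Y_t)].$$

Consequently,

$$\frac d{dt}\pi(P_tu)=\mathbb E\big[(1+\sigma^2t)u''(Y_t)-g(Y)u'(Y_t)\big]=t\,\mathbb E\big[(\sigma^2+g'(Y))u''(Y_t)\big].$$

Define

$$w_t(y)=\mathbb E[u'(Y_t)\mid Y=y]=\frac{(P_tu)'(y)}{1-tg'(y)},\qquad p_t=\frac{\sigma^2+g'}{1-tg'}\,\pi .$$

The derivative above equals $t\int p_tw_t'=-t\int p_t'w_t$. Both $\sigma^2+g'$ and $t^{-1}-g'$ are at least $24$, so for $y>0$,

$$\frac{p_t'}{p_t}=\frac{g''}{\sigma^2+g'}+\frac{g''}{t^{-1}-g'}-g\le-\frac g2 .$$

We also have $0<1-tg'\le2$, $p_t\ge12\pi$, and $w_t\le0$ on $(0,\infty)$. Using symmetry, we obtain

$$\frac d{dt}\pi(P_tu)\le-3t\,\pi\big(|g\,(P_tu)'|\big)\le0. \tag{S.9}$$

Choose $\psi\in\mathcal C$ equal to $1$ on $[-M,M]$ and to $0$ outside $[-2M,2M]$. Set $u_i=P_{h_{i+1}}\cdots P_{h_T}\psi\in\mathcal C$.

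Over steps of total length at most $1$, the displacement of the chain has second moment at most $2(\nu+1)^2+6$. By Chebyshev's inequality, we can fix $M=M(\nu)$ such that

$$P_tu_i(1)\ge\tfrac34\quad\text{and}\quad P_tu_i(3M)\le\tfrac14\qquad\text{whenever }s_i\le1,\ t\le h_i .$$

For these $i$ and $t$, it follows that $\pi(|g\,(P_tu_i)'|)\ge\frac12\min_{[1,3M]}g\pi>0$.

Finally, $\mu_0(u_0)\le\pi(u_0)$, because $u_0$ decreases in $|y|$ and $\mu_0=\pi(\cdot\mid|y|\ge1)$. Integrating (S.9) over each step gives

$$E_T\ge\pi(\psi)-\mu_0(u_0)\ge\sum_{i=1}^T\big[\pi(u_i)-\pi(P_{h_i}u_i)\big]\ge c\sum_{i:\,s_i\le1}h_i^2 .$$

**The transient term.** Let $z_1=\pi(|y|\ge1)<1$. Fix $\varepsilon>0$ so small that

$$\vartheta:=(1-\varepsilon)(1+\varepsilon)^{-\nu}/z_1>1.$$

Now put $M=C_1\sqrt{1+\tau}$ with $C_1$ large, and start the chain from $y\ge(1+\varepsilon)M$. While it stays above $M$, its accumulated drift has magnitude at most $(\nu+1)\tau/M\le\varepsilon M/2$. By Kolmogorov's inequality, it reaches $(-\infty,M]$ within $T$ steps with probability at most $12\tau/(\varepsilon M)^2\le\varepsilon$.

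Using symmetry and $\pi((1+\varepsilon)y)\ge(1+\varepsilon)^{-\nu-1}\pi(y)$, we conclude that

$$\mu_T(|y|>M)\ge\vartheta\,\pi(|y|>M).$$

Thus $E_T\ge cM^{-\nu}$, which completes the proof of (6).

**The consequences.** If $\tau\le1$, then $E_T\ge c$. Otherwise, let $N_T$ be the number of steps with $s_i\le1$. Their total length lies in $[1/2,1]$, so Cauchy–Schwarz gives

$$E_T\ge c\big[(1+\tau)^{-\nu/2}+N_T^{-1}\big]. \tag{S.10}$$

Part 1 follows from $\tau\le T$ and $N_T\le T$. For part 2, use $\tau=\eta T$ and $N_T\le1/\eta$, and minimize over $\eta$. Part 4 follows from $\tau=O(\log T)$.

For part 3, put $\alpha=\nu/(\nu+2)$ and write $\tau_T$ for $\tau$. Suppose $E_T\le\epsilon T^{-\alpha}$ for all $T\ge T_0$. By (6), $\tau_T\to\infty$, so we may assume $\tau_{T_0}>1$. Then (S.10) gives $N_T\ge cT^\alpha/\epsilon$ for $T\ge T_0$.

Replacing $T$ by $T-N_T$ lowers $\tau_T$ by at most $1$. By concavity, it lowers $T^{1-\alpha}$ by at least $(1-\alpha)N_TT^{-\alpha}\ge c/\epsilon$. Repeating this until the index falls below $T_0$ yields

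$$\tau_T\le\tau_{T_0}+C\epsilon T^{1-\alpha}.$$

Since $(1-\alpha)\nu/2=\alpha$, (6) now gives $\liminf_TT^\alpha E_T\ge c\epsilon^{-\nu/2}$. Hence $\epsilon^{1+\nu/2}\ge c$, which proves part 3. ∎

## S.2 Details of the examples

In all three examples, $R(y)\|A(y)\|\le C\langle y\rangle$, and so $\langle Y'\rangle\le C\langle y\rangle(1+|Z|)$. On $\{|Z|>r\}$, the larger of $|Z_\theta|$ and $|\Xi|$ exceeds $r/2$. Therefore

$$\mathbb E\big[(1+|Z|)^m;\,|Z|>r\big]\le C\,\mathbb E\big[|Z_\theta|^{m+2}+|\Xi|^m\big]\le C\theta\eta. \tag{S.11}$$

This proves the long-jump bound of Assumption 3.3 whenever $V_\lambda\asymp\langle y\rangle^j$ with $0\le j\le m$. Below, $u>0$ may be arbitrarily small and $r$ is a sufficiently small constant. The tail bound of Lemma 3.5 follows in each case by integrating the density.

### S.2.1 The ball

Take $R=\delta^{-p/2}$ and $U=R^u$, with $u/2+\Lambda<1+\alpha/p$. We have

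$$y=\delta^{-p-1}x,\qquad\nabla^2\varphi=\delta^{-p-1}I+2(p+1)\delta^{-p-2}xx^\top .$$

Thus $R\|A\|\asymp\delta^{-p-1}\asymp\langle y\rangle$. Also $V_\lambda=\delta^{-k}$ with $0<k<\alpha+p$, so (S.11) applies. By (1), as $\delta\to0$,

$$\frac{R^2L\delta^{-k}}{\delta^{-k}}\longrightarrow-\frac{2k(\alpha+p-k)}{p+1}<0 .$$

This proves Assumption 3.2.

For Assumption 3.1, rotate so that $x(y)=x_0=|x_0|e_1$, and put $\delta_0=\delta(x_0)$. Substitute $x=x_0+Dw$, where $D=\operatorname{diag}(\delta_0,\sqrt{\delta_0},\dots,\sqrt{\delta_0})$. Then

$$\delta(x)/\delta_0=Q(w):=1-2|x_0|w_1-\delta_0w_1^2-\sum_{j\ge2}w_j^2,$$

and $\varphi(x)=R(y)^2\widetilde\varphi(w)$ with $\widetilde\varphi=Q^{-p}/(2p)$. Near $w=0$, the functions $\widetilde\varphi$ are smooth uniformly in $x_0$, and

$$J:=\nabla^2\widetilde\varphi(0)=\operatorname{diag}\big(2(p+1)|x_0|^2+\delta_0,1,\dots,1\big)\succeq I .$$

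The coordinate defined by $\Phi_y$ is $z=J^{-1/2}\{\nabla\widetilde\varphi(w)-\nabla\widetilde\varphi(0)\}$. By the inverse function theorem, $w$ is a uniformly smooth function of $z$ on a fixed small ball. Finally,

$$a_y=J^{-1/2}\nabla^2\widetilde\varphi(w)J^{-1/2},\qquad R\circ\Phi_y/R(y)=Q(w)^{-p/2},$$

$$g_y=J^{-1/2}\nabla_w\{f_0(x_0+Dw)-(\alpha-1)\log Q(w)\}.$$

These formulas give the required bounds.

### S.2.2 The half-line

Take $R=1+x$ and $U=(1+1/x)^k(1+x)^u$, with $k=u+2\Lambda<\nu+2$. Here

$$\log x=\operatorname{arcsinh}(y/2),\qquad a=1+x^{-2},\qquad RA\asymp\langle y\rangle,\qquad R/A\asymp x .$$

Hence $\log\{x(\Phi_y(z))/x(y)\}$ is uniformly bounded in $C^3(B_{4r})$. As functions of $\log x$, the quantities $\log a$, $\log R$, $\log U$ and $xf'(x)$ have bounded derivatives of every positive order, and $xf'(x)$ is itself bounded. This proves Assumption 3.1.

By (1), $R^2LV_\lambda/V_\lambda$ tends to $-k(\alpha-k)$ as $x\to0$. As $x\to\infty$, it tends to $j(j-2-\nu)$, where $j=u+2\lambda$. Both limits are negative, so Assumption 3.2 holds.

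Since $V_\Lambda\asymp\langle y\rangle^k$, (S.11) handles $V_\Lambda$. It also handles $U$ when $y\le0$, because $U\le V_\Lambda$ everywhere and $U(y)\asymp V_\Lambda(y)$ for such $y$. For $y>0$, we have $R\asymp\langle y\rangle$ and $k+4\le m$, so

$$\mathbb E[U(Y');\,|Z|>r]\le CR^k\,\mathbb E|Z|^{k+4}\le CR^k\theta^{k/2+2}\le C\theta\eta .$$

This proves Assumption 3.3.

### S.2.3 Heavy tails on $\mathbb R^d$

Take $R=\langle y\rangle$ and $U=R^u$, for any $u>0$ with $u+2\Lambda<\nu+2$. Assumption 3.1 follows from $A=I$ and $|\nabla^jf|\le CR^{-j}$ for $1\le j\le4$. Assumption 3.3 follows from (S.11). For $0<k<\nu+2$,

$$\frac{R^2L(R^k)}{R^k}=k\Big[d+(k-2)\frac{|y|^2}{R^2}-y\cdot\nabla f\Big]\longrightarrow k(k-2-\nu)<0\qquad\text{as }|y|\to\infty,$$

which gives Assumption 3.2. ∎
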